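# Concurrent Composition Characterizes Maximal Leakage among Finite Additive Leakage Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several interactive mechanisms hold the same secret X, which takes values in an arbitrary finite alphabet. Each leaks a limited amount to any adversary that interacts with it alone. We study an adversary that interleaves its queries to them. We show that maximal leakage is subadditive under this concurrent composition, and that the property characterizes it: every finite-valued, additive measure of a channel's leakage that obeys data processing and composes concurrently is a multiple of maximal leakage. Without additivity, the same holds for the per-letter rate of the measure. We then determine what survives when the ith mechanism is instead limited in Sibson capacity (maximal α-leakage) of order $\alpha_i>1$. If $\sum_i1/\alpha_i<1$, a linear composition bound holds at order $(\sum_i1/\alpha_i)^{-1}$, and no alphabet-independent bound holds at any higher order. If the sum equals 1, mutual information obeys an exponential bound, and exponential growth does occur. If the sum exceeds 1, mechanisms with constant leakage can jointly reveal an arbitrarily long secret with certainty. In particular, this can happen for two mechanisms of bounded Shannon capacity.**

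***Index Terms*—composition, concurrent, interactive mechanisms, maximal leakage, Sibson mutual information**

## I. Introduction

Sensitive data X is often reachable through several interfaces, such as two services that share a key or two query systems built on one database. Each interface is an interactive mechanism, and each is typically certified separately, by bounding its leakage against every querying strategy. An adversary, however, need not finish one session before starting another. It can carry a reply from the first mechanism to the second, and return with a query that depends on X in a way the first certificate never considered. A bound on the total leakage of such attacks is called a *concurrent composition theorem*. We ask which leakage measures admit one.

For differential privacy, concurrency was first studied by Vadhan and Wang [1]. Lyu [2] and Vadhan and Zhang [3] then showed that it costs nothing: the optimal composition theorem of [4] and its Rényi analogue remain valid under interleaving. These results compare two values of the secret at a time. For information-theoretic leakage measures, the results we know of concern observations made one after another. Wu *et al.* [5] found that Sibson mutual information, Arimoto mutual information and maximal α-leakage approach their limits at a common exponential rate under repeated observations. Issa and Wagner [6] proved a tight adaptive composition theorem for maximal leakage with a binary secret, using erasure channels as a dominating mechanism. See [7] for a survey. Sibson capacities of all orders $\alpha\ge1$ are subadditive under adaptive composition (cf. [8]), so that requirement does not distinguish between them.

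We show that concurrency does. The maximal leakage [9], [10] of a channel W is

$$\mathscr L(W)=\log\sum_{y}\max_{x}W(y|x). \tag{1}$$

It is usually justified through guessing adversaries [10], and earlier axiomatic work [11] leads to the whole family of gain-function leakages. Our main result derives (1) without reference to guessing or gains. Among finite-valued, additive functions of a channel that obey data processing, only the multiples of $\mathscr L$ are subadditive under concurrent composition. Erasure channels are again central to the proof.

We also quantify the failure of the other Sibson capacities. Suppose that each of $m\ge2$ mechanisms has Sibson capacity at most $\ell$ at order $\alpha\geq1$. For large $\ell$, the worst-case mutual information of their concurrent composition, over all finite alphabets, is linear in $\ell$ if $\alpha>m$, exponential in $\ell$ if $\alpha=m$, and infinite if $\alpha<m$. The order α thus measures how many concurrent sessions a guarantee can withstand.

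## II. Main Result

*Notation:* All alphabets are finite, logarithms are natural, and $[n]=\{1,\dots,n\}$. The noiseless channel on N symbols is $\mathrm{id}_N$. The product $W\otimes V$ acts independently on the two coordinates of its input. The erasure channel $E_\tau$ on $\mathcal X$ outputs its input with probability τ, and the symbol $\perp$ otherwise.

**Definition 1** (Interactive Mechanism)**.** *A mechanism $\mathcal M$ on $\mathcal X$ exchanges a bounded number of queries and replies with an adversary. The transcript t lists the exchanges so far. It determines whether the interaction is complete and, if not, which queries are allowed. When the secret is x, the reply to query a is y with probability $\mathcal M(y|x,t,a)$. A* strategy *chooses each query as a function of the transcript. Its* view *is the channel from x to the complete transcript.*

*The* concurrent composition *$\mathcal M_1\|\cdots\|\mathcal M_m$ is the mechanism that answers a query $(i,a)$ according to $\mathcal M_i(\cdot|x,t_i,a)$, where $t_i$ is the part of the transcript involving $\mathcal M_i$. It is complete when every $t_i$ is.*

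Private internal state is covered by conditioning on x and the transcript. The mechanisms share nothing except x. We write $p(t|x)$ for the product of the reply probabilities along t, so that in a concurrent composition

$$p(t|x)=\prod_{i=1}^m p_i(t_i|x). \tag{2}$$

Once a strategy is fixed, $\sum_t$ runs over the complete transcripts consistent with it.

**Definition 2** (Leakage Measure)**.** *A* leakage measure *F assigns a number $F(W)\in[0,\infty)$ to every channel W. It vanishes when the output is independent of the input. It does not increase when W is followed by another channel or preceded by a deterministic map. It is* additive *if $F(W\otimes V)=F(W)+F(V)$ for all W and V.*

*For a mechanism, $F(\mathcal M)$ is the maximum of F over the views of all strategies. We say that F* composes concurrently *if, for any two mechanisms on a common alphabet,*

$$F(\mathcal M_1\|\mathcal M_2)\le F(\mathcal M_1)+F(\mathcal M_2). \tag{3}$$

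**Theorem 1.** *Maximal leakage composes concurrently. Conversely, let F be a leakage measure that composes concurrently. Then there is a constant $c\ge0$ such that, for every channel W,*

$$F(W)\ \ge\ \lim_{n\to\infty}\frac1nF(W^{\otimes n})\ =\ c\,\mathscr L(W). \tag{4}$$

*In particular, if F is additive, then $F=c\,\mathscr L$. If instead $F(\mathrm{id}_N)=\log N$ for all N, then every channel W with input alphabet $\mathcal X$ satisfies*

$$\mathscr L(W)\le F(W)\le\mathscr L(W)+\log\left(2+2\log|\mathcal X|\right). \tag{5}$$

The upper bound on the limit in (4) is closely related to the zero-error reverse Shannon theorem of Cubitt *et al.* [12], and it needs only adaptive composition. The substance of the theorem is the matching lower bound. We prove it with a "lock" and a "key", where one mechanism answers a challenge posed by the other. A device of this kind was used by Goldreich and Krawczyk [13] to show that zero knowledge is not preserved under parallel composition.

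**Remark 1.** *Neither finiteness nor additivity can be dropped from the conclusion $F=c\,\mathscr L$. Local differential privacy composes concurrently [1], but it is infinite on $\mathrm{id}_2$. The non-additive measure $\log\lceil e^{\mathscr L}\rceil$ composes concurrently because $\lceil uv\rceil\le\lceil u\rceil\lceil v\rceil$.*

### A. Proof of Theorem 1

We first compare a mechanism with one that ignores the secret. For the maximum norm, the construction is a sequential form of Shtarkov's normalized maximum likelihood [14], [15].

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^{\mathcal X}$. Suppose that a mechanism satisfies $\sum_t\|p(t|\cdot)\|\le S$ for every strategy. Then there is a* reference mechanism *with the same queries and replies, whose transcript weights $q(t)$ do not depend on x, such that*

$$\|p(t|\cdot)\|\le S\,q(t)$$

*for every partial or complete transcript t.*

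*Proof of Lemma 1:* Put $v(t)=\|p(t|\cdot)\|$ for complete t, and $v(t)=\max_a\sum_yv(t,a,y)$ otherwise. By backward induction, $v(\emptyset)\le S$. The triangle inequality gives $v(t)\ge\|p(t|\cdot)\|$ for all t. Let

$$q(y|t,a)=\frac{v(t,a,y)}{\sum_{y'}v(t,a,y')},$$

with an arbitrary choice when the denominator vanishes. Then $v(t,a,y)\le v(t)q(y|t,a)$, and hence $v(t)\le v(\emptyset)q(t)$. ∎

Apply the lemma to $\mathcal M_1$ and $\mathcal M_2$ with the maximum norm and $S_i=e^{\mathscr L(\mathcal M_i)}$. By (2), every concurrent strategy satisfies

$$\sum_t\max_xp(t|x)\le S_1S_2\sum_tq_1(t_1)q_2(t_2)=S_1S_2,$$

since $q_1q_2$ is the law of the transcript when that strategy faces the two references. Thus $\mathscr L$ composes concurrently.

For the converse, fix a leakage measure F satisfying (3), and write $f(N)=F(\mathrm{id}_N)$. Let $(W,V_\bullet)$ be the channel that outputs $Y\sim W(\cdot|x)$ and then $Z\sim V_Y(\cdot|x)$. It is a view of two one-round mechanisms: the first replies from W, and the second answers query y from $V_y$. Therefore

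$$F(W,V_\bullet)\le F(W)+\max_yF(V_y). \tag{6}$$

This is adaptive composition, and it has three consequences.

1. F of a mixture of channels is at most the largest value among the components, even if the chosen component is announced. This is (6) with W independent of the input. In particular, randomized strategies gain nothing.
2. $F(W\otimes V)\le F(W)+F(V)$, by (6) and the coordinate projections. This gives the inequality in (4), once the limit is shown to exist.
3. The function f is nondecreasing and $f(NN')\le f(N)+f(N')$. Fekete's lemma for $f(2^k)$ therefore gives a constant $c\geq 0$ with

$$f(N)=(c+o(1))\log N\qquad(N\to\infty). \tag{7}$$

In the next three lemmas, W is a channel on $\mathcal X$, $M=|\mathcal X|\ge2$, and $L=e^{\mathscr L(W)}$. The case $M=1$ of the theorem is trivial. The first lemma adapts the randomized rounding used for k-medians by Young [16].

**Lemma 2.** *Let $N=\lceil2L\log M\rceil+1$. Then W is a mixture of deterministic maps, each taking at most N values. Consequently, $F(W)\le f(N)$.*

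*Proof of Lemma 2:* By the separating hyperplane theorem, it suffices to find, for each real function $d(x,y)$, a map g with at most N values whose cost satisfies

$$\sum_xd(x,g(x))\le\bar d:=\sum_{x,y}W(y|x)d(x,y).$$

We may assume that $\min_yd(x,y)=0$ for every x.

Let $\mu(y)=\max_xW(y|x)$. Draw independent $Y_j\sim\mu/L$ and $U_j$ uniform on $[0,1]$, for $j\ge1$. Set $g(x)=Y_j$ for the first j with $U_j\mu(Y_j)\le W(Y_j|x)$. Each trial succeeds with probability $1/L$, and $g(x)\sim W(\cdot|x)$. The probability that some x needs more than $N-1$ trials is at most $M(1-1/L)^{N-1}<1/M$. By Markov's inequality, the cost exceeds $\bar dM/(M-1)$ with probability at most $1-1/M$.

Some realization therefore has at most $N-1$ values and cost at most $\bar dM/(M-1)$. Reassign its most expensive input to an output of zero cost. This adds at most one value and multiplies the cost by at most $1-1/M$. ∎

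**Lemma 3.** *If $\tau\le L/M$, then $F(E_\tau)\le F(W)+f(2)$.*

*Proof of Lemma 3:* Identify $\mathcal X$ with $\mathbb Z_M$, and let $g(y)$ maximize $W(y|\cdot)$. Announce a uniform $J\in\mathbb Z_M$, then output $Y\sim W(\cdot|x+J)$, and finally output the indicator of $x=g(Y)-J$. By (6), F of this channel is at most $F(W)+f(2)$. For every x, the indicator equals 1 with probability

$$\frac1M\sum_yW(y|g(y))=\frac LM,$$

and in that case the output determines x. Post-processing yields $E_{L/M}$, and hence $E_\tau$. ∎

The next lemma is the only step that uses more than (6).

**Lemma 4.** *For every integer $Q\ge4$,*

$$f(M)\le f(Q)+F(E_{2/Q})+f\big(\lceil4(1+\log Q)\log M\rceil+1\big). \tag{8}$$

*Proof of Lemma 4:* Define two mechanisms.

- The *lock* announces a uniformly random function $h:\mathcal X\to[Q]$ and then accepts a query $a\in[Q]$. It replies x if $h(x)=a$, and $\perp$ otherwise.
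- The *key* accepts any function $h:\mathcal X\to[Q]$ and replies $h(x)$.

An adversary that passes h to the key, and passes the answer back to the lock, always learns x. Every view of the key is a map with at most Q values. Hence (3) gives

$$f(M)\le f(Q)+F(\text{lock}).$$

Now fix a strategy $a(h)$ against the lock alone, and let V be its view. Put $s(x)=\Pr[h(x)=a(h)]$ and $\tau=2/Q$. For every $T\subseteq\mathcal X$, Jensen's inequality gives

$$\sum_{x\in T}s(x)\le\mathbb E\max_{j\in[Q]}|T\cap h^{-1}(j)|\le\log\left(Q\Big(1+\frac{e-1}Q\Big)^{|T|}\right)\le\log Q+\tau|T|.$$

Taking $T=\{x:s(x)>\tau\}$, we obtain

$$\sum_x(s(x)-\tau)_+\le\log Q. \tag{9}$$

In row x of V, the outputs of the form $(h,x)$ have total mass $s(x)$. Scale them down to total mass $(s(x)-\tau)_+$, and call the resulting matrix $V'$. Each of its rows has mass at least $1-\tau\ge1/2$. Let R be $V'$ with its rows normalized. An output $(h,\perp)$ has weight at most $\Pr[h]$ in every row of $V'$, while an output $(h,x)$ occurs only in row x. By (9),

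$$e^{\mathscr L(R)}\le2(1+\log Q). \tag{10}$$

Since $(1-\tau)R\le V'\le V$ entrywise, we can write $V=\tau R'+(1-\tau)R$ for some channel $R'$. Thus V can be produced from independent runs of $E_\tau$ and R. If $E_\tau$ reveals x, sample from $R'(\cdot|x)$, and otherwise keep the output of R. By (6), $F(V)\le F(E_\tau)+F(R)$. Lemma 2 and (10) bound $F(R)$ by the last term of (8). ∎

To finish the proof, apply the lemmas to $W^{\otimes n}$, which has $M^n$ inputs and maximal leakage $n\log L$. Lemma 2 and (7) give

$$F(W^{\otimes n})\le cn\log L+o(n).$$

Next take $Q=\lceil4(M/L)^n\rceil$. Then $Q\ge4$ and $2/Q\le(L/M)^n$, so Lemmas 3 and 4 give

$$F(W^{\otimes n})\ge f(M^n)-f(Q)-O(\log n)=cn\log L-o(n).$$

This proves (4). If $f(N)=\log N$, then $c=1$, and (5) follows from (4) and Lemma 2. ∎

## III. Concurrent Composition and Sibson Mutual Information

**Definition 3** ([17], [18])**.** *Let P be a distribution on $\mathcal X$, and let $\|\cdot\|_\alpha$ be the $L^\alpha(P)$ norm. For $\alpha\in(1,\infty]$, the* Sibson mutual information *is*

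$$I_\alpha(P,W)=\frac1{1-1/\alpha}\log\sum_y\|W(y|\cdot)\|_\alpha. \tag{11}$$

*We call the sum in (11) the* α-sum *of W. For $\alpha=1$, $I_1$ is Shannon mutual information. The* Sibson capacity *is $C_\alpha(W)=\max_PI_\alpha(P,W)$.*

Each $C_\alpha$ is an additive leakage measure. It is nondecreasing in α, and $C_\infty=\mathscr L$ [18]. For $\alpha>1$ it equals the maximal α-leakage of a secret with full support [19].

Every $C_\alpha$ also satisfies (6). For $\alpha=1$ this is the chain rule. For $1<\alpha<\infty$, the sum $\sum_z\|W(y|\cdot)V_y(z|\cdot)\|_\alpha$ equals $\|W(y|\cdot)\|_\alpha$ times the α-sum of $V_y$ under the prior proportional to $P(x)W(y|x)^\alpha$. By Theorem 1, however, only $C_\infty$ satisfies (3). We now determine what replaces (3) at finite orders.

Fix orders $\alpha_1,\dots,\alpha_m\in(1,\infty]$ and budgets $\ell_1,\dots,\ell_m>0$, and set

$$\lambda_i=1-\frac1{\alpha_i},\qquad S_i=e^{\lambda_i\ell_i},\qquad\sigma=\sum_i\frac1{\alpha_i},\qquad\Lambda=\sum_i\lambda_i\ell_i.$$

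Call $\mathcal M_1,\dots,\mathcal M_m$ *admissible* if $C_{\alpha_i}(\mathcal M_i)\le\ell_i$ for all i. Equivalently, every view of $\mathcal M_i$ has $\alpha_i$-sum at most $S_i$ under every prior. Let $C^\star_\gamma$ be the supremum of $C_\gamma(\mathcal M_1\|\cdots\|\mathcal M_m)$ over all finite alphabets and all admissible mechanisms. An alphabet *can be disclosed* if some admissible mechanisms on it have a concurrent view that determines the secret with certainty.

**Theorem 2.** *For orders $\alpha_i\in(1,\infty]$ and budgets $\ell_i>0$, the following hold.*

*(i) Suppose $\sigma<1$, and let $\beta=1/\sigma\in(1,\infty]$. Then*

$$C^\star_\beta\le\frac{\Lambda}{1-\sigma}, \tag{12}$$

*and $C^\star_\gamma=\infty$ for every $\gamma>\beta$. If all $\ell_i\ge1$, then (12) is tight up to an additive term $O(\log(2+\Lambda))$, whose constant depends only on the orders.*

*(ii) Suppose $\sigma=1$, and let $\kappa=1/\min_i\lambda_i$. Then*

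$$C^\star_1\le\Lambda+\kappa m\,e^{\Lambda}, \tag{13}$$

*and $C^\star_\gamma=\infty$ for every $\gamma>1$. An alphabet of size $2^n$ can be disclosed whenever $\min_iS_i\ge2(n+2)^3$.*

*(iii) Suppose $\sigma>1$. Then $C^\star_1=\infty$. Moreover, there is a constant K, depending only on the orders, such that every finite alphabet can be disclosed whenever all $\ell_i\ge K$.*

For equal budgets $\ell\to\infty$, part (ii) gives $\log C_1^\star=\Theta(\ell)$. We do not determine the constant in this exponent, and we do not optimize K.

**Corollary 1.** *Let $m\ge2$. If $m<\alpha<\infty$, then any m mechanisms on a common alphabet satisfy*

$$C_{\alpha/m}(\mathcal M_1\|\cdots\|\mathcal M_m)\le\frac{\alpha-1}{\alpha-m}\sum_{i=1}^mC_\alpha(\mathcal M_i).$$

*If $1\le\alpha<m$, then on every finite alphabet there are m mechanisms with $C_\alpha(\mathcal M_i)\le K(\alpha,m)$ from which a concurrent adversary learns the secret with certainty.*

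*Proof:* The first claim is (12) with equal orders. For the second, apply part (iii) with common order $(\alpha+m)/2$ and use monotonicity in the order. ∎

### A. Upper Bounds

Fix admissible mechanisms, a concurrent strategy and a prior P. Let $q_i$ be the reference that Lemma 1 provides for $\mathcal M_i$ and the seminorm $\|\cdot\|_{\alpha_i}$.

*Proof of (12):* By (2) and Hölder's inequality,

$$\sum_t\|p(t|\cdot)\|_\beta\le\sum_t\prod_i\|p_i(t_i|\cdot)\|_{\alpha_i}\le e^\Lambda\sum_t\prod_iq_i(t_i)=e^\Lambda.$$

Taking logarithms and dividing by $1-\sigma$ gives (12). ∎

At $\sigma=1$ this calculation says nothing. We use instead the fact that only one mechanism moves at a time. The method of separately concave functions is due to Burkholder [20]. The function below is modeled on the $L\log L$ estimates for nonnegative Jacobians in [21], [22].

*Proof of (13):* Let $\mathbb Q$ be the law under which $X\sim P$ and the strategy faces the references, so that the transcript is independent of X. Along the interaction, put

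$$w_i=\frac{p_i(t_i|X)}{S_i\,q_i(t_i)}.$$

By Lemma 1, $q_i(t_i)=0$ forces $p_i(t_i|\cdot)=0$ on the support of P. Hence $w=(w_1,\dots,w_m)$ is a $\mathbb Q$-martingale. Each step moves only one coordinate, and the past determines which one.

Let $J=\{i:\alpha_i<\infty\}$, which has at least two elements. Lemma 1 also gives $\mathbb E_{\mathbb Q}w_i^{\alpha_i}\le1$ at the end of the interaction for $i\in J$, and $w_i\le1$ throughout for $i\notin J$. Define

$$\pi=\prod_iw_i,\qquad G=\max_{i\in J}w_i^{\alpha_i},\qquad\Psi(w)=\pi\log G-\kappa G,$$

with $\Psi=0$ when $G=0$. Since $\sigma=1$, we have $\pi\le G$.

We claim that Ψ is concave in each coordinate. For $i\notin J$ it is affine. For $i\in J$, write $u=w_i$, $\alpha=\alpha_i$ and $\pi=zu$. Define $u_0\ge0$ by $u_0^\alpha=\max_{j\in J\setminus\{i\}}w_j^{\alpha_j}$, so that $z\le u_0^{\alpha-1}$.

If $u_0=0$, then $\Psi=-\kappa u^\alpha$, which is concave. Otherwise Ψ is affine for $u\le u_0$ and equals $\alpha zu\log u-\kappa u^\alpha$ for $u\ge u_0$. At $u_0$ its slope changes by $\alpha(z-\kappa u_0^{\alpha-1})\le0$, because $\kappa\ge1$. Beyond $u_0$ its second derivative is

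$$\frac\alpha u\left(z-\kappa(\alpha-1)u^{\alpha-1}\right)\le0,$$

because $\kappa(\alpha-1)\ge1$. This proves the claim.

It follows that $\Psi(w)$ is a supermartingale. Initially $G\le1$, so $\Psi\le0$. At the end of the interaction, therefore,

$$\mathbb E_{\mathbb Q}[\pi\log\pi]\le\mathbb E_{\mathbb Q}[\pi\log G]\le\kappa\,\mathbb E_{\mathbb Q}G\le\kappa m.$$

The true joint law $\mathbb P$ of the secret and the transcript has density $e^\Lambda\pi$ with respect to the product law $\mathbb Q$. Its mutual information is thus at most

$$D(\mathbb P\|\mathbb Q)=\Lambda+e^\Lambda\,\mathbb E_{\mathbb Q}[\pi\log\pi]\le\Lambda+\kappa me^\Lambda.$$

This is (13). ∎

### B. Lower Bounds

We construct a mechanism that reveals some bits of the secret and requires the adversary to supply the others. The two parties also take turns deciding what those bits mean. This sharing of choices is in the spirit of the sampling protocols of Goldreich, Goldwasser and Linial [23].

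**Definition 4** (Ladder)**.** *Let $|\mathcal X|=2^n$ and $A\subseteq[n]$. The* ladder *owning the levels in A has two phases.*

*In the first phase, a tree of partitions is built independently of x. Let $\Pi_n$ be the partition into singletons. For $j=n,\dots,1$, the $2^j$ cells of $\Pi_j$ are matched in pairs, and each pair is merged to form a cell of $\Pi_{j-1}$. If $j\in A$, the mechanism draws the matching uniformly and announces it. Otherwise the adversary supplies it.*

*In the second phase, the tree is descended. For $j=1,\dots,n$, consider the two halves of the cell of $\Pi_{j-1}$ containing x. If $j\in A$, the mechanism announces which half contains x. Otherwise the adversary names a half. The mechanism says whether that half contains x, and halts if it does not.*

Fix a strategy and an outcome of the first phase. The root $\mathcal X$ is called *reached*. If a cell of $\Pi_{j-1}$ is reached, then both its halves are reached when $j\in A$, and only the half that the strategy would name is reached when $j\notin A$. Exactly $2^{|A\cap[j]|}$ cells of $\Pi_j$ are reached.

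**Lemma 5.** *Let $\alpha\in(1,\infty]$ and $\Delta=\max_{0\le k\le n}(|A\cap[k]|-k/\alpha)$. For every strategy, every $j\in\{0,\dots,n\}$ and every nonnegative measure P on $\mathcal X$,*

$$\mathbb E\sum_{B\in\Pi_j\ \mathrm{reached}}P(B)^{1/\alpha}\le(n+2)^2\,2^\Delta\,P(\mathcal X)^{1/\alpha}, \tag{14}$$

*where the expectation is over the tree and $u^0=1$. Consequently, every view of the ladder has α-sum at most $(n+2)^32^\Delta$ under every prior.*

*Proof of Lemma 5:* Condition on $\Pi_n,\dots,\Pi_j$. Let $k\le j$, and let $\mathcal T$ be a set of at most $2^k$ cells of $\Pi_j$. We first show that

$$\mathbb E\,|\{B\in\mathcal T:B\text{ reached}\}|\le(k+2)\,2^{|A\cap[k]|}. \tag{15}$$

Give a cell of $\Pi_j$ weight $\omega=1$ if it belongs to $\mathcal T$, and weight 0 otherwise. For $l\le j$, give a cell of $\Pi_{l-1}$ the sum of the weights of its halves if $l\in A$, and their maximum if $l\notin A$. By induction, a cell B contains at most $\omega(B)$ reached members of $\mathcal T$.

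Let $z_l$ be the average of $e^{\omega(B)}$ over $B\in\Pi_l$. If $l\notin A$, the inequality $e^{\max(\omega,\omega')}\le e^\omega+e^{\omega'}-1$ shows that every matching gives

$$z_{l-1}\le2z_l-1\le z_l^2.$$

If $l\in A$, the conditional mean of $z_{l-1}$ is the average of $e^{\omega(B)}e^{\omega(B')}$ over distinct $B,B'\in\Pi_l$. By the Cauchy–Schwarz inequality, this is at most $z_l^2$. In both cases, Jensen's inequality gives $\mathbb E\log z_{l-1}\le2\,\mathbb E\log z_l$.

Since $\log z_j\le(e-1)2^{k-j}$, we get $\mathbb E\log z_k\le2$. Therefore

$$\mathbb E\max_{B\in\Pi_k}\omega(B)\le k\log2+\mathbb E\log z_k\le k+2.$$

Multiplying by the number of reached cells of $\Pi_k$ proves (15).

Now rank the cells of $\Pi_j$ by decreasing mass. For $k=0,\dots,j$, apply (15) to the cells with rank in $[2^k,2^{k+1})$. Each of them has mass at most $2^{-k}P(\mathcal X)$. The left side of (14) is thus at most

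$$P(\mathcal X)^{1/\alpha}\sum_{k=0}^j(k+2)\,2^{|A\cap[k]|-k/\alpha},$$

which proves (14).

Given the tree, the second phase is deterministic. The set of secrets that produce a given complete transcript is either a reached singleton or the unnamed half of a reached cell. Charge the transcript to that reached cell. No cell is charged twice, so summing (14) over $j=0,\dots,n$ bounds the α-sum. ∎

To distribute the levels, take $\theta_0,\theta_1,\dots,\theta_m\ge0$ with sum 1. Assign each $k=1,\dots,n$ in turn to a set $A_i$ for which $|A_i\cap[k-1]|<\theta_ik$. Such an i exists, because the left sides sum to $k-1$. The resulting partition satisfies

$$|A_i\cap[k]|\le\theta_ik+1\quad\text{for all }i,k, \tag{16}$$

and $A_0$ is empty if $\theta_0=0$. For $i\in[m]$, let $\mathcal M_i$ be the ladder owning $A_i$.

The *relay attack* runs these ladders in step. At each level of either phase, it takes the owner's announcement and submits it to all the other ladders. At levels in $A_0$ it makes an arbitrary choice, the same for every ladder. For each tree, exactly $2^{n-|A_0|}$ secrets pass every level, and the transcript then determines the secret.

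To *thin* a mechanism by δ, let it first announce, independently of x, whether it will run. It runs with probability δ and halts otherwise. A bound S on its α-sums then becomes the bound $1+\delta S$.

*Proof of the remaining claims in (i) and (ii):* Suppose that $\sum_{i\geq1}\theta_i\le1$ and that

$$0\le n(\theta_i-1/\alpha_i)\log2\le\lambda_i\ell_i\quad\text{for all }i\in[m].$$

By Lemma 5 and (16), the $\alpha_i$-sums of $\mathcal M_i$ are at most $2(n+2)^3S_i$. The ladders therefore become admissible when thinned by

$$\delta=\frac{\min_i(1-1/S_i)}{2(n+2)^3}.$$

All of them run with probability $\delta^m$. Under the uniform prior, the successful transcripts of the relay attack contribute at least $\delta^m2^{n-|A_0|-n/\gamma}$ to the γ-sum. By (16), for every $\gamma>1$,

$$\Big(1-\frac1\gamma\Big)C^\star_\gamma\ge n\Big(\sum_{i=1}^m\theta_i-\frac1\gamma\Big)\log2-\log2+m\log\delta. \tag{17}$$

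If $\sigma\le1$, take $\theta_i=1/\alpha_i$ and let $n\to\infty$. Since $\log(1/\delta)=O(\log n)$, we get $C^\star_\gamma=\infty$ whenever $1/\gamma<\sigma$.

If $\sigma<1$, take instead

$$n=\left\lceil\frac{\Lambda}{(1-\sigma)\log2}\right\rceil,\qquad\theta_i=\frac1{\alpha_i}+\frac{\lambda_i\ell_i}{n\log2},\qquad\gamma=\beta.$$

When all $\ell_i\ge1$, the right side of (17) is $\Lambda-O(\log(2+\Lambda))$. This proves the tightness of (12).

Finally, if $\sigma=1$, take $\theta_i=1/\alpha_i$ and do not thin. The $\alpha_i$-sums are at most $2(n+2)^3$. Since $A_0$ is empty, the relay attack always succeeds. ∎

### C. Full Disclosure at Constant Leakage

When $\sigma>1$, we remove the dependence on n by repeating a ladder of fixed size. The following lemma supplies the necessary contraction.

Fix a prior P, and order $\mathcal X$ by decreasing mass, breaking ties in a fixed way. Let $Q\ge4$ be an integer and $r=Q^2$. Call the first r points of a set B *heavy* in B (all of its points if $|B|\le r$). Let $R(B)$ be the total mass of its other points. A point that is heavy in B is heavy in every subset of B containing it. Hence every partition of B into sets $B'$ satisfies

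$$\sum_{B'}R(B')\le R(B). \tag{18}$$

**Lemma 6.** *If B is split uniformly at random into Q parts $B'$ of equal size, then $\mathbb E\max_{B'}R(B')\le4R(B)/Q$.*

*Proof of Lemma 6:* We have

$$R(B)=\int_0^\infty\big(|\{x\in B:P(x)>u\}|-r\big)_+\,du,$$

and likewise for each part. It therefore suffices to consider a set $T\subseteq B$ of size h, put $\xi=\max_{B'}|T\cap B'|$, and show that $\mathbb E(\xi-r)_+\le4(h-r)_+/Q$.

This is trivial for $h\le r$. Each count $|T\cap B'|$ is hypergeometric, with mean $h/Q$ and variance at most $h/Q$. Hence $\mathbb E(\xi-h/Q)^2\le h$. If $h\ge2r$, then

$$\mathbb E\xi\le h/Q+\sqrt h\le2h/Q\le4(h-r)/Q.$$

If $r<h<2r$, then $h/Q\le r/2$, so $\Pr[\xi>r]\le4h/r^2\le4/Q$. Since $\xi-r\le h-r$, the bound holds in this case too. ∎

*Proof of (iii):* Let every mechanism of infinite order halt at once. We may then assume that all orders are finite. Put $\theta_i=1/(\sigma\alpha_i)<1/\alpha_i$ and $\theta_0=0$. Choose an integer $b\ge2$ so large that, with $D=2(b+2)^2$,

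$$8\cdot2^{-b(1/\alpha_i-\theta_i)}D^{m-1}\le\tfrac12\quad\text{for all }i. \tag{19}$$

Let $Q=2^b$, and partition $[b]$ into $A_1,\dots,A_m$ as in (16). It suffices to treat $|\mathcal X|=Q^N$ for arbitrary N, because restricting the alphabet cannot increase leakage.

The mechanism $\mathcal M_i$ runs for N epochs and maintains a set B containing x, initially $\mathcal X$. In epoch s, the set B is split into Q equal parts. If $s\equiv i\pmod m$, the mechanism draws the split uniformly and announces it. Otherwise the adversary supplies it. The ladder owning $A_i$ is then run on the alphabet of parts, with the part containing x as its secret. If the adversary names a wrong half, $\mathcal M_i$ halts. Otherwise the part containing x becomes the new B.

A concurrent adversary copies each split from its owner to the other mechanisms and then performs the relay attack. It never names a wrong half, and after N epochs $B=\{x\}$. It remains to bound the leakage of each mechanism alone.

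Fix i, a prior P and a strategy, and write $\alpha=\alpha_i$. Every transcript that can occur satisfies

$$p(t|x)=\rho(t)\,\mathbf 1\{x\in B_t\},$$

where $B_t$ is the set of secrets consistent with t, and $\rho(t)$ is the product of the probabilities of the announced splits and matchings. Let $H(B)$ be the sum of $P(x)^{1/\alpha}$ over the heavy points of B. Let $\mathcal S_s$ be the set of transcripts that have just passed s epochs, and let $\mathcal F_s$ be the set of those that halted on a wrong half in one of the first s epochs. Define

$$Z_s=\sum_{t\in\mathcal S_s}\rho(t)R(B_t)^{1/\alpha},$$

$$\Phi_s=\sum_{t\in\mathcal S_s}\rho(t)H(B_t)+\sum_{t\in\mathcal F_s}\rho(t)P(B_t)^{1/\alpha}.$$

Then $Z_0\le1$ and $\Phi_0\le r$. Also, $\Phi_N$ is the α-sum of the view, since $B_t$ is a singleton for $t\in\mathcal S_N$.

Consider an epoch starting from a set B, with its split and tree fixed. Its outcomes partition B into at most Q sets $B'$. For each of them, both $H(B')$ and $P(B')^{1/\alpha}$ are at most

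$$\sum_{x\in B',\ x\text{ heavy in }B}P(x)^{1/\alpha}+r\,R(B)^{1/\alpha}.$$

Sum over the outcomes, average over the split and the tree, and then sum over $\mathcal S_{s-1}$ with weights ρ. This gives

$$\Phi_s\le\Phi_{s-1}+Qr\,Z_{s-1}. \tag{20}$$

Next, condition on the split and apply (14) to the measure that gives each part $B'$ the mass $R(B')$. Here $\Delta\le1$ by (16), and the total mass is at most $R(B)$ by (18). Thus every epoch satisfies

$$Z_s\le D\,Z_{s-1}.$$

When $s\equiv i\pmod m$, the split is uniform. Exactly $2^{|A_i|}$ parts are reached, so Lemma 6 and Jensen's inequality give the stronger bound

$$Z_s\le2^{|A_i|}(4/Q)^{1/\alpha}Z_{s-1}\le8\cdot2^{-b(1/\alpha-\theta_i)}Z_{s-1}.$$

Any m consecutive epochs include one of this kind. By (19), $Z_{s+m}\le Z_s/2$, and hence $\sum_sZ_s\le2mD^{m-1}$. Summing (20) yields

$$\Phi_N\le K_0:=r+2mQrD^{m-1}.$$

This bound does not depend on N, on the prior or on the strategy. The disclosure claim follows with $K=(\log K_0)/\min_i\lambda_i$.

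For arbitrary positive budgets, thin each mechanism by $\delta=\min\{1,\min_i(S_i-1)/K_0\}$, which makes them admissible. With probability $\delta^m$, independently of x, they all run and the adversary learns x. Thus $C_1^\star\ge\delta^mN\log Q$ for every N, and so $C_1^\star=\infty$. ∎
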